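\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The cost of unbiasedness for $U$-statistics of every degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared maximum mean discrepancy (MMD) is a polynomial of degree two in the underlying distributions, and the variance of its usual estimator is a polynomial of degree four.
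\citet{sd} estimate both without bias, using $U$-statistics.
We determine how much accuracy such estimators can give away, relative to the shortest distribution-free confidence interval at the true distribution.
For kernels of degree $d \ge 2$ on $D$ symbols and $n$ observations, the worst-case factor is exactly of order $\min(D, n^2)^{(d-2)/4}$.
From degree three on, the loss is polynomial and generic:
for most sign kernels on $n^2$ symbols, a biased estimator has at most $1 + o(1)$ times the mean squared error of the $U$-statistic at \emph{every} distribution, and $\mathcal O(n^{2-d})$ times it near the uniform one.
We also show that for $d \ge 3$ there are kernels for which no estimator is optimal everywhere.
In particular, the MMD estimator is optimal up to a constant for every bounded kernel, while the unbiased estimator of its variance can be off by a power of $n$.
\end{abstract}

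We recall only what is needed about $U$-statistics; see \citet[Chapter 5]{serfling} for more.
Let $\X$ be a measurable space with measurable singletons and $D \le \infty$ points,
let $d \ge 2$, and let $h : \X^d \to \R$ be bounded, measurable and symmetric.
Writing $Qg$ for the integral of $g$ against $Q$, our target is $\theta(P) := P^d h$.
Given $n \ge d$ independent draws from $P$, the $U$-statistic $U_n$ averages $h$ over all $d$-subsets of the draws.
It has the least variance among estimators that are unbiased for every $P$ \citep{halmos}.

The Hoeffding projections of $h$ at $P$, and their norms, are
\[
  h_j(x_1, \dots, x_j) := \big[ (\delta_{x_1} - P) \otimes \cdots \otimes (\delta_{x_j} - P) \otimes P^{d-j} \big] h,
  \qquad \sigma_j := \norm{h_j}_{L^2(P^j)}.
\]
Each $h_j$ is \emph{canonical}: it has mean zero in each argument.
We have \citep{hoeffding}
\begin{equation} \label{eq:hoeffding}
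  \theta(Q) = \theta(P) + \sum_{j=1}^d \binom dj (Q - P)^{\otimes j} h_j,
  \qquad
  \Var_P[U_n] = \sum_{j=1}^d \binom dj^2 \binom nj^{-1} \sigma_j^2 .
\end{equation}

\citet{sd} compute this variance for the estimator of $\mmd^2$ \citep{gretton} and for differences of such estimators \citep{bounliphone}.
They then estimate it with $U$-statistics of degrees up to four, and report that a biased alternative \citep{liu} can work better in practice.
This raises a basic question.
Does the variance in \eqref{eq:hoeffding} measure what the data leave unknown about $\theta$, or is some of it only the price of unbiasedness?

To answer, we need a benchmark that does not mention bias.
Call a data-dependent interval \emph{honest} if it contains $\theta(Q)$ with probability at least $0.95$ under every distribution $Q$.
In the spirit of \citet{clx}, define
\[
  L_n(P) := \inf\big\{ \ell : \text{some honest interval has length at most $\ell$ with $P$-probability at least $\tfrac12$} \big\}.
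\]
The interval may be designed with $P$ in mind, so this is the accuracy that could be certified by someone who had guessed the truth.
Throughout, $c$ and $C$ are positive constants depending only on $d$, and they may change from line to line.

Our main result is that, for $n, D \ge C$ and with $0/0 := 0$,
\begin{equation} \label{eq:main}
  c \min(D, n^2)^{(d-2)/4}
  \;\le\; \sup_{h, P} \frac{\sqrt{\Var_P[U_n]}}{L_n(P)}
  \;\le\; C \min(D, n^2)^{(d-2)/4} .
\end{equation}
We first bound $L_n(P)$ from below, for every kernel and distribution (Section~\ref{sec:lower}).
Then, in Section~\ref{sec:biased}, we construct a biased estimator that attains this bound for random kernels while giving up almost nothing elsewhere (Theorem~\ref{thm:clip}).
We go on to show that for $d \ge 3$ no estimator can always match $L_n$ (Theorem~\ref{thm:adapt}),
and that the variance estimator of \citet{sd} can itself suffer a polynomial loss (Theorem~\ref{thm:mmdvar}).

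The closest earlier results concern particular functionals or worst-case distributions.
Minimax rates over smoothness classes are known for quadratic and cubic integral functionals \citep{br,bm,kp}.
For the MMD, worst-case lower bounds are given by \citet{tss} and \citet{cks}.
Distribution-specific bounds are known for identity testing \citep{vv},
and \citet{gerber} give a spectral lower bound for kernel tests under a boundedness condition on sums of eigenfunctions.
We are not aware of earlier work determining the loss of $U$-statistics of degree three or more, which is our main subject.
Note that our examples are random constructions which depend on $D$ or $n$.
They do not show a loss for any particular kernel in common use.

Two observations will be used repeatedly.
For an event $E \subseteq \X^n$, say that $Q$ \emph{passes} $E$ if $Q^n(E) > 0.05$.
\begin{itemize}
\item[(A)] If $P^n(E) \ge \frac12$ and $\theta(Q)$ lies in an interval $J$ for all $Q$ passing $E$, then $L_n(P) \le \abs J$.
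  Indeed, it is honest to report $J$ on $E$ and $\R$ otherwise.
\item[(B)] If $\ell > L_n(P)$, there is an event $E$ with $P^n(E) \ge 0.45$ such that $\abs{\theta(Q) - \theta(P)} \le \ell$ for all $Q$ passing $E$.
  Indeed, take an honest interval $I$ as in the definition of $L_n$, and $E = \{ I \subseteq [\theta(P) - \ell, \theta(P) + \ell] \}$.
\end{itemize}
With several populations and $n$ independent draws from each, we define honesty and $L_n$ over all tuples of distributions.
Both observations still hold.

\section{Lower bounds} \label{sec:lower}

By (B), we must find distributions which pass a given event and have quite different values of $\theta$.
The usual approach is to build a prior from random sign perturbations \citep{ingster}.
For a general kernel, such perturbations need not keep densities nonnegative.
We will use them only infinitesimally, at the maximizer of a penalized objective, where positivity is automatic.
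The derivative bound that we need is of the kind used by \citet{bhatt} for unbiased estimators.

\subsection{A maximum principle}

Until Section~\ref{sec:final-lower}, the base distributions $P_a$ have finite supports of size at most $D$,
and $Q_a$ ranges over all distributions on the support of $P_a$.
Call $G(Q_1, \dots, Q_j)$ an \emph{$N$-sample function} if it is the expectation of a fixed statistic $\psi \in [-1, 1]$ of $N$ independent draws from each $Q_a$.
It is then also an $R$-sample function for every $R \ge N$.
By coupling,
\begin{equation} \label{eq:atom}
  \text{replacing $Q_a$ by $(1 - \eta) Q_a + \eta \delta_x$ changes $G$ by at most $2 N \eta$.}
\end{equation}

Suppose there are one or two arguments, collected in $Q$.
A \emph{direction} at $Q$ is a tuple of functions $u = (u_a)$ with $Q_a u_a = 0$.
Then $(1 + \epsilon u_a) Q_a$ is a distribution for all small $\epsilon$ of either sign;
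write $\partial_u^2$ for the second derivative in $\epsilon$ at zero.
For an $R$-sample function,
\[
  \partial_u^2 G(Q) = \E\Big[ \psi \sum_{i \ne i'} u(Z_i) u(Z_{i'}) \Big],
\]
where the $Z_i$ are the at most $2R$ draws, and $u(Z_i)$ means $u_a(Z_i)$ when $Z_i \sim Q_a$.

Now let $u$ be random, taking finitely many values, and put $\Gamma_{ab}(x, y) := \E_u[ u_a(x) u_b(y) ]$.
These functions are canonical at $Q$, so the terms belonging to different unordered pairs $\{i, i'\}$ are uncorrelated.
Bounding the sum either in $L^2$ or term by term gives
\begin{equation} \label{eq:hessian}
  \abs{\E_u \partial_u^2 G(Q)}
  \le \min\Big\{ 3 R \max_{a,b} \norm{\Gamma_{ab}}_{L^2(Q_a \otimes Q_b)},\;
                 4 R^2 \max_{a,b} \norm{\Gamma_{ab}}_{L^1(Q_a \otimes Q_b)} \Big\}.
\end{equation}

\begin{lemma} \label{lem:max}
Let $\Psi, F \ge 0$ be $R$-sample functions, let $B$ be a polynomial with $B(P) = 0$,
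and let $\beta, M > 0$ satisfy $F(P) \le \beta/2$ and $\Psi(P) + \beta \le \frac12$.
Suppose that at each $Q$ with $F(Q) \le \frac12$ there is a random direction such that
$\E_u \partial_u^2 B(Q) \ge \frac12$,
and $\abs{\E_u \partial_u^2 G(Q)} \le M$ for all $R$-sample functions $G$.
Then some $Q$ has
\[
  \Psi(Q) \le \Psi(P) + \beta, \qquad \abs{B(Q)} = \frac{\beta}{10 M}.
\]
\end{lemma}
\begin{proof}
Let $Q$ maximize $5 M B - \Psi - F$ over the compact set $\{ \abs B \le \beta / (10 M) \}$.
Comparing with $P$ gives $\Psi(Q) + F(Q) \le \Psi(P) + \beta \le \frac12$.
If the constraint were slack, the objective would have nonpositive second derivative in every direction at $Q$.
But along the assumed random direction, its mean second derivative is at least $\frac52 M - 2 M > 0$.
\end{proof}

The penalty $\Psi$ will ensure that our distributions pass $E$.
The penalty $F$ keeps the maximizer away from distributions at which $B$ has little curvature.
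We always take
\[
  F(Q) = \Pr\nolimits_Q\big( \hat S < \tfrac12 \big)
\]
for a statistic $\hat S \ge 0$ computed from $JN$ pairs of draws from each $Q_a$,
where $J := \lceil 64 / \beta \rceil$ and $R := 2 J N$.
If $\E_P \hat S = 1$ and $\Var_P[\hat S] \le 8 / J$, then Chebyshev's and Markov's inequalities give
\begin{equation} \label{eq:cert}
  F(P) \le \beta / 2,
  \qquad
  F(Q) \le \tfrac12 \implies \E_Q \hat S \ge \tfrac14 .
\end{equation}

\subsection{Perturbing one distribution}

In the next two lemmas, $\Psi \ge 0$ is an $N$-sample function, $\beta > 0$ satisfies $\Psi(P) + \beta \le \frac12$,
and $c_\beta > 0$ depends only on $\beta$.

\begin{lemma} \label{lem:one}
Let $g$ take values in a Hilbert space, with $P g = 0$.
Some $Q$ has $\Psi(Q) \le \Psi(P) + \beta$ and
\[
  \norm{Q g} \ge \frac{c_\beta \norm{g}_{L^2(P)}}{\sqrt{N \min(\sqrt D, N)}} .
\]
If $g$ is real-valued, the denominator can be replaced by $\sqrt N$.
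\end{lemma}
\begin{proof}
We may assume $\norm g_{L^2(P)} = 1$.
If $\norm{g(x)}^2 \ge N$ for some $x$, use \eqref{eq:atom} with $\eta = \beta / (2N)$;
then $\norm{Q g} = \eta \norm{g(x)} \ge \beta / (2 \sqrt N)$.

Otherwise, take $B(Q) = \norm{Q g}^2$, and let $\hat S$ be the average of $\frac12 \norm{g(X_i) - g(X_i')}^2$ over $JN$ pairs.
Each term is at most $2N$ and has mean one under $P$, so $\Var_P[\hat S] \le 2 / J$ and \eqref{eq:cert} applies.
Note that $\E_Q \hat S = Q \norm{g - Q g}^2$.

At a $Q$ with $F(Q) \le \frac12$, draw $X \sim Q$ and choose $u$ so that $u Q = \delta_X - Q$.
Then
\[
  \E_u \partial_u^2 B = 2 Q \norm{g - Q g}^2 \ge \tfrac12,
  \qquad
  \Gamma(x, y) = \frac{\mathbf 1\{x = y\}}{Q(x)} - 1 .
\]
The $L^2$ norm of $\Gamma$ is at most $\sqrt D$, and its $L^1$ norm is at most $2$.
By \eqref{eq:hessian}, Lemma~\ref{lem:max} applies with $M = \min(3 R \sqrt D, 8 R^2)$.

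For real $g$, use instead the nonrandom direction $u = (g - Q g) / \sqrt{\Var_Q[g]}$.
The second derivative of $B$ is the same, and $\Gamma = u \otimes u$ has $L^2$ norm one, so we can take $M = 3R$.
\end{proof}

\subsection{Perturbing two distributions}

Two arguments can be perturbed together with no dependence on $D$.
This is the source of the $d - 2$ in \eqref{eq:main}.

\begin{lemma} \label{lem:two}
Let $g(x, y)$ be real-valued and canonical at $P = (P_1, P_2)$.
Some $Q = (Q_1, Q_2)$ has $\Psi(Q) \le \Psi(P) + \beta$ and
\[
  \abs{(Q_1 \otimes Q_2) g} \ge c_\beta \norm{g}_{L^2(P_1 \otimes P_2)} / N .
\]
\end{lemma}
\begin{proof}
Again assume that the norm is one, and put $\eta = \beta / (4N)$.
If $\abs{g(x, y)} \ge N$ somewhere, use \eqref{eq:atom} at $x$ in the first argument and at $y$ in the second.
Then $(Q_1 \otimes Q_2) g = \eta^2 g(x, y)$, which suffices.
If $\norm{g(x, \cdot)}_{L^2(P_2)}^2 \ge N$ for some $x$, use \eqref{eq:atom} at $x$.
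Then apply the real case of Lemma~\ref{lem:one}, with $\beta / 2$, to $\eta g(x, \cdot)$;
this gives a value at least $c_{\beta/2} \, \eta$.
Columns are handled in the same way.

In the remaining case, take $B(Q) = (Q_1 \otimes Q_2) g$ and
\[
  \hat S = \frac{1}{(JN)^2} \sum_{i, i' = 1}^{JN}
    \frac14 \big[ g(X_i, Y_{i'}) - g(X_i', Y_{i'}) - g(X_i, Y_{i'}') + g(X_i', Y_{i'}') \big]^2 .
\]
Under $P$, each summand has mean one and is at most $4 N^2$.
Its conditional mean given $(X_i, X_i')$ is
$\frac12 \norm{g(X_i, \cdot) - g(X_i', \cdot)}_{L^2(P_2)}^2 \le 2N$,
and likewise given $(Y_{i'}, Y_{i'}')$.
Splitting the summands into row, column and interaction terms,
\[
  \Var_P[\hat S] \le \frac{2N + 2N}{JN} + \frac{4 N^2}{(JN)^2} \le \frac8J ,
\]
so \eqref{eq:cert} applies.

At a given $Q$, center $g$ in both arguments, and take the singular value decomposition $\sum_l \lambda_l \, e_l \otimes f_l$ of the result in $L^2(Q_1) \otimes L^2(Q_2)$.
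The functions $e_l$ and $f_l$ with $\lambda_l > 0$ have mean zero.
Moreover, $s^2 := \sum_l \lambda_l^2$ equals $\E_Q \hat S$, and so is at least $\frac14$ when $F(Q) \le \frac12$.
With independent uniform signs $\xi_l$, let
\[
  (u_1, u_2) = s^{-1/2} \sum_l \xi_l \sqrt{\lambda_l} \, (e_l, f_l).
\]
Then $\E_u \partial_u^2 B = 2 s \ge 1$, and every $\Gamma_{ab}$ has $L^2$ norm one.
Lemma~\ref{lem:max} applies with $M = 3R$.
\end{proof}

\subsection{Final lower bound} \label{sec:final-lower}

Combining these steps gives the right-hand inequality of \eqref{eq:main}.

\begin{theorem} \label{thm:lower}
Let $\Lambda := \min(\sqrt D, n)$.
For every bounded symmetric kernel of degree $d$, every $P$, and every $n \ge d$,
\begin{equation} \label{eq:final-lower}
  L_n(P) \ge c \Bigg[ \frac{\sigma_1}{\sqrt n} + \sum_{j=2}^d \frac{\sigma_j}{n^{j/2} \Lambda^{(j-2)/2}} \Bigg].
\end{equation}
In particular, $\sqrt{\Var_P[U_n]} \le C \Lambda^{(d-2)/2} L_n(P)$.
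\end{theorem}
\begin{proof}
Fix $\ell > L_n(P)$, the event $E$ given by (B), and an order $j$ with $\sigma_j > 0$.
On the distributions passing $E$, the values of $\theta$ lie in an interval of length $2 \ell$.

Evaluated at the empirical measure of a growing sample from $P$, both $P^n(E)$ and $\sigma_j^2$ are $V$-statistics with bounded kernels.
They therefore converge almost surely to their values at $P$.
At the cost of halving $\sigma_j$, we may thus assume that $P$ has finite support and $p := P^n(E) \ge 0.4$.

For $t$ in the grid $\mathcal T := \{0, 1/d^2, \dots, d/d^2\}^j$, consider the mixture $Q_t := P + \sum_{a=1}^j t_a (Q_a - P)$, and put
\[
  \Psi(Q_1, \dots, Q_j) := \frac{1}{\abs{\mathcal T}} \sum_{t \in \mathcal T} \big( Q_t^n(E) - p \big)^2 .
\]
This is a $2n$-sample function.
Indeed, $2n$ draws from each $Q_a$ and auxiliary randomness let us simulate two independent samples of size $n$ from $Q_t$.
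We multiply the two values of $\mathbf 1_E - p$, and average over $t$ and the auxiliary randomness.
Also $\Psi(P, \dots, P) = 0$.

Take $N = 2n$ and $\beta = 0.09 / (d (d+1)^d)$.
We choose the $Q_a$ in turn, leaving the later ones at $P$.
If $j = 1$, apply the real case of Lemma~\ref{lem:one} to $h_1$.
If $j \ge 3$, apply Lemma~\ref{lem:one} to $x \mapsto h_j(x, \cdot) \in L^2(P^{j-1})$.
Integrating against the resulting $Q_1$ leaves a canonical function of $j - 1$ variables, with norm at least $c \sigma_j / \sqrt{n \Lambda}$.
Repeat until two variables remain.
At that point, or at once if $j = 2$, apply Lemma~\ref{lem:two}.

We end with $\Psi(Q_1, \dots, Q_j) \le d \beta$,
and with $\abs{(Q_1 \otimes \cdots \otimes Q_j) h_j}$ at least a constant times the $j$th term of \eqref{eq:final-lower}.
The first property gives $\abs{Q_t^n(E) - p} \le 0.3$ for every $t \in \mathcal T$, so all of these $Q_t$ pass $E$.

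By \eqref{eq:hoeffding}, $\theta(Q_t)$ is a polynomial in $t$ of degree at most $d$, and its coefficient of $t_1 \cdots t_j$ is
\[
  j! \binom dj (Q_1 \otimes \cdots \otimes Q_j) h_j .
\]
Such a polynomial is determined by its values on $\mathcal T$, and these differ by at most $2 \ell$.
By interpolation, its nonconstant coefficients are at most $C \ell$ in absolute value.
This bounds each term of \eqref{eq:final-lower}.
The last claim follows from \eqref{eq:hoeffding}.
\end{proof}

Thus a $U$-statistic of any degree is within a constant of the benchmark wherever its first two projections carry a fixed share of its variance.

\subsection{The MMD and differences of MMDs}

Let $k(x, y) = \inner{\varphi(x)}{\varphi(y)}$ be a bounded measurable positive semidefinite kernel,
and let $\mu_a := P_a \varphi$ for $a \in \{X, Y, Z\}$.
Both $\mmd^2(P_X, P_Y) = \norm{\mu_X - \mu_Y}^2$ and $\mmd^2(P_X, P_Y) - \mmd^2(P_X, P_Z)$
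have the form $\theta = \sum_{a,b} c_{ab} \inner{\mu_a}{\mu_b}$ with $c_{ab} = c_{ba}$.
With $m$ draws from each population, their estimators are $U$-statistics on the triples $W_i = (W_i^X, W_i^Y, W_i^Z)$,
with kernel $\sum_{a,b} c_{ab} k(W_1^a, W_2^b)$.
As in \citet{sd}, call their variances $V_m$ and $\nu_m$.

\begin{corollary} \label{cor:mmd}
For every such kernel, all distributions, and all $m \ge 2$,
we have $L_m \ge c \sqrt{V_m}$ for the squared MMD and $L_m \ge c \sqrt{\nu_m}$ for the difference, where $c$ is an absolute constant.
\end{corollary}
\begin{proof}
The two Hoeffding projections are $\sum_a g_a$ and $\sum_{a,b} g_{ab}$, where
\[
  g_a(x) = \sum_b c_{ab} \inner{\varphi(x) - \mu_a}{\mu_b},
  \qquad
  g_{ab}(x, y) = c_{ab} \inner{\varphi(x) - \mu_a}{\varphi(y) - \mu_b}.
\]
It is therefore enough to bound each $\norm{g_a}_{L^2} / \sqrt m$ and each $\norm{g_{ab}}_{L^2} / m$ by $C L_m$.
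For $g_{ab}$, run the proof of Theorem~\ref{thm:lower} with $t_1 (Q_1 - P_a)$ added to population $a$ and $t_2 (Q_2 - P_b)$ added to population $b$.
The populations remain independent, and the coefficient of $t_1 t_2$ in $\theta$ is $2 (Q_1 \otimes Q_2) g_{ab}$.
For $g_a$, make only the first change; the coefficient of $t_1$ is $2 Q_1 g_a$.
\end{proof}

\section{Biased estimators} \label{sec:biased}

We now show that the powers of $\Lambda$ in \eqref{eq:final-lower} cannot be removed.
All spaces in this section are finite.
We identify a distribution with its vector of masses, and $\norm\cdot_2$ is the Euclidean norm.

\subsection{Random kernels and collisions}

Regard a symmetric array $T$ of order $d$ as a multilinear form.
The following bound is standard \citep[see e.g.][]{ts}.

\begin{lemma} \label{lem:tensor}
Let the entries of $T$ be centered, bounded by $2$ in absolute value, and independent apart from symmetry.
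Fix points $x_1, \dots, x_j$ with $0 \le j \le d$, a nonempty set $A$, and $t > 0$.
With probability at least $1 - e^{-t}$, all vectors $v$ supported on $A$ satisfy
\[
  \abs{T(\delta_{x_1}, \dots, \delta_{x_j}, v, \dots, v)} \le C \sqrt{\abs A + t} \, \norm v_2^{d-j}.
\]
\end{lemma}
\begin{proof}
At fixed unit vectors, the form is a linear combination of independent entries whose squared coefficients sum to at most $d!$.
Apply Hoeffding's inequality, with a union bound as each free argument ranges over a $1/(2d)$-net of the unit sphere of $\R^A$.
There is such a net with at most $(1 + 4d)^{\abs A}$ points.
By multilinearity, the supremum over unit vectors is at most twice the maximum over the net.
\end{proof}

A \emph{sign kernel} assigns $\pm 1$ to each set of $d$ distinct points, and $0$ to tuples with a repeated point.
For uniformly random signs, the lemma says that $\theta(Q)$ is small whenever $\norm Q_2$ is.
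The idea of this section is that $\norm Q_2^2$ has degree only two, so it can be much easier to control than $\theta$.

Following \citet{gr}, we estimate $\norm Q_2^2$ by the collision rate $\hat\kappa$, the $U$-statistic with kernel $\mathbf 1\{x = y\}$.
By \eqref{eq:hoeffding},
\begin{equation} \label{eq:coll}
  \Var_Q[\hat\kappa] \le C \Big( \frac{\Var_{X \sim Q}[Q(X)]}{n} + \frac{\norm Q_2^2}{n^2} \Big).
\end{equation}
Since $\Var[Q(X)] \le \norm Q_2^3$, Chebyshev's inequality shows in particular that
\begin{equation} \label{eq:distinct}
  Q^n(\text{all draws are distinct}) > 0.05 \implies \norm Q_2 \le C / n .
\end{equation}

\subsection{Clipped estimator}

Let $P$ be uniform on $D$ points, and write
\[
  \varepsilon := \frac{1}{n \sqrt D},
  \qquad
  \rho := \norm{Q - P}_2^2,
  \qquad
  \tau := \sqrt D \, \varepsilon^{d/2} = n^{-d/2} D^{-(d-2)/4}.
\]

\begin{theorem} \label{thm:clip}
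Let $C \le D \le n^2$, and let $T$ be a uniformly random sign kernel.
The following hold with probability at least $0.99$.
\begin{enumerate}
\item[(a)] For the kernel $h(x_1, \dots, x_d) = T(\delta_{x_1} - P, \dots, \delta_{x_d} - P)$,
we have $\Var_P[U_n] \ge c n^{-d}$ and $L_n(P) \le C \tau$.
There is an estimator $\tilde\theta$ such that, for every $Q$,
\begin{equation} \label{eq:clip}
  \E_Q\big[ (\tilde\theta - \theta(Q))^2 \big]
  \le \min\big\{ \Var_Q[U_n] + C \tau^2, \;\; C \tau^2 (1 + \rho / \varepsilon)^d \big\}.
\end{equation}
\item[(b)] If $d \ge 3$ and $D = n^2$, then for the kernel $h = T$ there is an estimator such that, for every $Q$,
\begin{equation} \label{eq:dominate}
  \E_Q\big[ (\tilde\theta - \theta(Q))^2 \big]
  \le \min\big\{ 1 + C n^{2-d}, \;\; C n^{2-d} (n \norm Q_2)^{2d} \big\} \Var_Q[U_n].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
With probability at least $0.995$, Lemma~\ref{lem:tensor} gives $\abs{T(v, \dots, v)} \le C_0 \sqrt D \norm v_2^d$ for all $v$, with $C_0$ depending only on $d$.
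In (a) we have $\theta(Q) = T(Q - P, \dots, Q - P)$.
In (b) we have $\theta(Q) = T(Q, \dots, Q)$ and $\norm Q_2^2 = \rho + \varepsilon$.
In both cases,
\begin{equation} \label{eq:range}
  \abs{\theta(Q)} \le C_0 \sqrt D (\rho + \varepsilon)^{d/2}.
\end{equation}

The kernel in (a) is obtained from $T$ by $d$ commuting orthogonal projections in $L^2(P^d)$.
Hence
\[
  P^d h^2 \ge P^d T^2 - d \, \E_P\big[ T(P, \delta_{X_2}, \dots, \delta_{X_d})^2 \big].
\]
The first term is at least $1 - d^2 / D$, and the subtracted term has mean at most $d / D$ over the signs.
For large $D$, then, $\sigma_d^2 \ge \frac12$ with probability at least $0.995$.
This gives $\Var_P[U_n] \ge c n^{-d}$.

To estimate $\rho$, split the data into $6d + 1$ blocks of equal size, discarding any remainder.
On each block, $\hat\kappa - 1/D$ has mean $\rho$.
We have
\[
  \Var[Q(X)] \le \sum_x Q(x) \big( Q(x) - 1/D \big)^2 \le \rho / D + \rho^{3/2},
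\]
and both $1 / (nD)$ and $1 / n^2$ are at most $\varepsilon$.
By \eqref{eq:coll}, each block estimate thus has variance at most $C \varepsilon^{1/2} (\rho + \varepsilon)^{3/2}$.

Let $\hat\rho$ be the median of the block estimates, and let $\bar\rho := \max(2 \hat\rho, A \varepsilon)$ for a constant $A \ge 1$.
The median can deviate only if at least $3d + 1$ blocks do.
Chebyshev's inequality therefore gives
\begin{equation} \label{eq:fail}
  \Pr\nolimits_Q(\bar\rho < \rho) \le C (\varepsilon / \rho)^{(3d+1)/2} \, \mathbf 1\{\rho > A \varepsilon\},
\end{equation}
and we fix $A$ so that this is always at most $0.05$.
Similarly, $\Pr_Q(\hat\rho > t (\rho + \varepsilon)) \le C t^{-(6d+2)}$ for $t \ge 2$, so $\E_Q[\bar\rho^{\,d}] \le C (\rho + \varepsilon)^d$.

Put $b := C_0 \sqrt D (2 \bar\rho)^{d/2}$, and let $\tilde\theta$ be $U_n$ clipped to $[-b, b]$.
By \eqref{eq:range} this interval contains $\theta(Q)$ whenever $\bar\rho \ge \rho$, so it is honest.
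Also $\E_Q[b^2] \le C \tau^2 (1 + \rho / \varepsilon)^d$.
This proves $L_n(P) \le C \tau$ and, with \eqref{eq:range}, the second bound in \eqref{eq:clip}.

Clipping does not increase the error when the interval contains $\theta = \theta(Q)$.
In any case, $\abs{\tilde\theta - \theta} \le \max(\abs{U_n - \theta}, \abs\theta)$.
Thus
\begin{equation} \label{eq:excess}
  \E_Q\big[ (\tilde\theta - \theta)^2 \big] \le \Var_Q[U_n] + \theta^2 \Pr\nolimits_Q(\bar\rho < \rho).
\end{equation}
By \eqref{eq:range} and \eqref{eq:fail}, the last term is at most $C \tau^2$.
This proves (a), and shows that \eqref{eq:clip} also holds in the setting of (b).

For (b), let $\pi$ be the probability that $d$ draws from $Q$ are distinct.
Then
\[
  \Var_Q[T] = \pi - \theta^2, \qquad \abs\theta \le \pi, \qquad \norm Q_2^2 \le 1 - \pi \le d^2 \norm Q_2^2,
\]
and $\Var_Q[U_n] \ge \Var_Q[T] / \binom nd$ by \eqref{eq:hoeffding}.
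Suppose first that $\norm Q_2^2 \le c_1 D^{-1/d}$, for a small enough constant $c_1$.
Then $\theta^2 \le \frac14$ and $\pi \ge \frac12$, so $\Var_Q[U_n] \ge c n^{-d}$.
As $\tau^2 = n^{2 - 2d}$ and $1 + \rho / \varepsilon = n^2 \norm Q_2^2$, \eqref{eq:dominate} follows from \eqref{eq:clip}.

Otherwise $\rho \ge c n^{-2/3}$, and $\Var_Q[T] \ge \pi (1 - \pi) \ge \theta^2 \rho$.
By \eqref{eq:fail}, the last term of \eqref{eq:excess} is at most
\[
  C n^{d + 2/3} \Var_Q[U_n] \cdot n^{-2(3d+1)/3} = C n^{-d} \Var_Q[U_n].
\]
This gives the first bound in \eqref{eq:dominate}.
The second factor in the minimum is now at least $c n^d$, so that bound holds too.
\end{proof}

Part (a) proves the left-hand inequality of \eqref{eq:main} when $D \le n^2$.
For a larger space, compose the kernel with a measurable map onto $n^2$ points.

The gain in \eqref{eq:dominate} is unlike that of Hodges' estimator.
For a normal mean, reducing the risk at one point by a factor $K$ forces it up by a factor of order $\log K$ elsewhere \citep{bl}.
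Here the increase is a vanishing fraction at every distribution.
Moreover, the gain covers all distributions with $\norm Q_2 = \mathcal O(1/n)$.

\subsection{Limits of adaptation}

For $d = 2$, Theorem~\ref{thm:lower} gives a single estimator whose error is $\mathcal O(L_n(P))$ at every $P$.
One might hope that in higher degrees some cleverly biased estimator does the same.
This is impossible in general.

\begin{theorem} \label{thm:adapt}
For $d \ge 3$ and $n \ge C$, there is a sign kernel on a finite space with the following property.
For every estimator $\hat\theta$, some $P$ has
\[
  \sqrt{\E_P\big[ (\hat\theta - \theta(P))^2 \big]} \ge \tfrac{1}{20} n^{-d/2},
  \qquad
  L_n(P) \le C \big( n^{1-d} + n^{-1-d/2} \big).
\]
\end{theorem}
\begin{proof}
Let $M = \lceil \exp(2 n^{d-2}) \rceil$ and $\X = [n^2] \times [M]$.
For $z \in [M]^{n^2}$, let $P_z$ be uniform on $A_z := \{ (i, z_i) : i \in [n^2] \}$.
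Put $b_0 = 0$ and $b_1 = n^{-d/2}$, and consider the following experiment for each $b \in \{b_0, b_1\}$.
Draw $z$ uniformly.
Then draw a sign kernel $T$ with independent signs, of mean $b$ on the $d$-subsets of $A_z$ and of mean zero elsewhere.
Finally, draw $n$ observations from $P_z$.

We first bound $L_n(P_z)$.
The event that the observations are distinct and lie in $A_z$ has $P_z$-probability at least $\frac12$.
Any $Q$ passing it has $Q(A_z^c) \le 3 / n$, and $\norm Q_2 \le C / n$ by \eqref{eq:distinct}.
Apply Lemma~\ref{lem:tensor} to $T - \E[T \mid z]$ and $A_z$, with a union bound over all $j$ and $x_1, \dots, x_j$.
Taking $t = C n^{d-2}$, the bounds all hold with probability at least $0.99$.

Split $Q$ into its parts on and off $A_z$, and expand the multilinear form.
For every passing $Q$, the centered part of $T$ contributes at most
\[
  C \sum_{j=0}^d (3 / n)^j \sqrt{n^2 + n^{d-2}} \, (C / n)^{d-j}
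\]
in absolute value to $\theta(Q)$.
The mean part contributes $b$ times the probability that $d$ draws from $Q$ are distinct and in $A_z$, and this probability is at least $1 - C/n$.
Thus every passing $Q$, including $P_z$, has
\[
  \abs{\theta(Q) - b} \le w := C \big( n^{1-d} + n^{-1-d/2} \big).
\]
By (A), $L_n(P_z) \le 2 w$.
Note that $w = o(b_1)$.

We next compare the two laws of the pair $(T, \text{data})$, by the second moment method for planted structures \citep[as in][]{bi}.
The data have the same marginal law in both experiments, and are independent of $T$ when $b = 0$.
The likelihood ratio is therefore the average of $\prod_{S \subseteq A_z, \abs S = d} (1 + b_1 T_S)$ over the $z$ consistent with the data.

For two independent such $z$ and $z'$, we have $\abs{A_z \cap A_{z'}} \le n + H$, where $H$ is stochastically smaller than a $\mathrm{Binomial}(n^2, 1/M)$ variable.
Since $\binom{n + H}{d} \le n^d + H^d \le n^d + H n^{2d-2}$, the second moment of the likelihood ratio is at most
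\[
  \E\Big[ (1 + b_1^2)^{\binom{n + H}{d}} \Big]
  \le e \, \E\big[ \exp(H n^{d-2}) \big]
  \le e \exp\big( n^2 e^{n^{d-2}} / M \big)
  = e + o(1).
\]
The total variation distance is then at most $\frac12 \sqrt{e - 1} + o(1) < 0.7$.

Suppose that for each $T$ some estimator had root mean squared error at most $b_1 / 20$ at every $P$ with $L_n(P) \le 2w$.
In each experiment, it would be within $w + b_1 / 5 < b_1 / 2$ of $b$ with probability at least $0.99 \cdot \frac{15}{16} > 0.9$.
The total variation distance would then exceed $0.8$, a contradiction.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that for $d \in \{3, 4\}$,
\[
  \sup_{\X, h} \; \inf_{\hat\theta} \; \sup_P \frac{\sqrt{\E_P\big[ (\hat\theta - \theta(P))^2 \big]}}{L_n(P)}
  \asymp n^{(d-2)/2}.
\]
For $d \ge 5$ our results place this quantity between $c n$ and $C n^{(d-2)/2}$; we have not determined its order.

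\subsection{The MMD variance estimator}

We return at last to the estimator $\hat V_m$ of \citet[Section 2.3]{sd}, which is unbiased for $V_m$ and uses $n$ draws from each population.
Its kernel is far from a generic array, since it is built from a positive semidefinite $k$.
Even so, it can lose a power of $n$ in the minibatch regime $n \ll m$ which that paper considers.

Let $C_a := P_a[\varphi \otimes \varphi]$, $\Sigma_a := C_a - \mu_a \otimes \mu_a$, and $\Delta := \mu_X - \mu_Y$.
The projections in the proof of Corollary~\ref{cor:mmd} give the compact form \citep[see also][]{wei}
\begin{equation} \label{eq:vm}
  V_m = \frac4m \inner{\Delta}{(\Sigma_X + \Sigma_Y) \Delta} + \frac{2}{m (m-1)} \norm{\Sigma_X + \Sigma_Y}_\HS^2 .
\end{equation}

\begin{theorem} \label{thm:mmdvar}
For $n \ge C$ there are a positive semidefinite kernel with $\abs k \le 1$ on a finite space, and distributions $P = (P_X, P_Y)$, such that for all $m \ge n^{8/5}$,
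\[
  \sqrt{\Var_P[\hat V_m]} \ge \frac{c}{m} \, n^{-27/10},
  \qquad
  L_n(P) \le \frac{C}{m} \, n^{-28/10} \log^2 n .
\]
Here $L_n$ refers to honest intervals for $V_m$, and the constants are absolute.
\end{theorem}
\begin{proof}
Write $r = \lceil n^{6/5} \rceil$ and $\lambda = \log n$.
Draw $v_1, \dots, v_{n^2}$ uniformly from $\{\pm r^{-1/2}\}^r$.
Let $\X = \{0\} \cup ([n^2] \times \{\pm 1\})$, with features $\varphi(0) = 0$ and $\varphi(i, s) = s v_i$.
Let $P_X$ be uniform on the nonzero points, and let $P_Y = \delta_0$.

By the argument of Lemma~\ref{lem:tensor}, an $r \times a$ matrix of independent signs has operator norm at most $C \sqrt{r + a + t}$ with probability at least $1 - e^{-t}$.
Apply this to the whole family and, by a union bound, to all subfamilies of size $r$.
We can then fix the $v_i$ so that $\norm{C_X}_\op \le C / r$ under $P$, and
\begin{equation} \label{eq:rip}
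  \Big\lVert \sum_{x \in A} \varphi(x) \otimes \varphi(x) \Big\rVert_\op \le C \lambda
  \qquad \text{whenever } \abs A \le r .
\end{equation}

\emph{The unbiased estimator.}
Under $P$, all kernel values involving a $Y$ vanish.
With $k_{ij} = k(X_i, X_j)$, the estimator reduces to
\[
  \hat V_m = \frac{4 (m-2) U^{(3)} - 2 (2m-3) U^{(4)} + 2 U^{(2)}}{m (m-1)},
\]
where $U^{(3)}$, $U^{(4)}$ and $U^{(2)}$ average $k_{ij} k_{il}$, $k_{ij} k_{ab}$ and $k_{ij}^2$ over distinct indices.
Since $\mu_X = 0$, the kernel of $U^{(4)}$ is canonical of order four.
So only $U^{(3)}$ has a third Hoeffding projection, namely
\[
  \tfrac13 (k_{12} k_{13} + k_{12} k_{23} + k_{13} k_{23})
  - \tfrac13 \sum_{1 \le i < j \le 3} \inner{\varphi(X_i)}{C_X \varphi(X_j)} .
\]
The three products are uncorrelated, by sign symmetry.
As $\tr C_X = 1$, each has second moment
$\E[\inner{\varphi(X)}{C_X \varphi(X)}^2] \ge (\tr C_X^2)^2 \ge r^{-2}$.
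Each subtracted inner product has second moment $\tr C_X^4 \le C r^{-3}$.
The projection therefore has norm at least $c / r$, and \eqref{eq:hoeffding} gives
$\sqrt{\Var_P[\hat V_m]} \ge c / (m r n^{3/2})$, as claimed.

\emph{A short interval.}
Let $E$ be the event that all $Y_i$ are $0$, the $X_i$ are distinct, and
\begin{equation} \label{eq:tests}
  \max_{x \in \X} \Big\lvert \frac1n \sum_i k(x, X_i) \Big\rvert \le \frac{C \lambda}{n},
  \qquad
  \Big\lvert \frac{1}{n (n-1)} \sum_{i \ne j} k_{ij} \Big\rvert \le \frac{C}{n \sqrt r} .
\end{equation}
Under $P$, the $X_i$ are distinct with probability at least $\frac34$.
For large enough constants, each condition in \eqref{eq:tests} has probability at least $0.9$.
For the first, use Bernstein's inequality with variance $C / r$, and a union bound.
For the second, use Chebyshev's inequality with $\E[k_{12}^2] \le C / r$.
Thus $E$ has probability at least $\frac12$.

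Now let $(Q_X, Q_Y)$ pass $E$; from here on, all embeddings and operators refer to this pair.
We have $Q_Y(\X \setminus \{0\}) \le 3 / n$, and $\norm{Q_X}_2 \le C / n$ by \eqref{eq:distinct}.
Call $x$ \emph{heavy} if $Q_X(x) > 1 / r$.
There are at most $r$ heavy points.
Each has mass at most $C / n$, and their total mass is at most $r \norm{Q_X}_2^2 \le C r / n^2$.
The rest of $Q_X$ is a convex combination of vectors $\mathbf 1_A / r$ with $\abs A \le r$.

By \eqref{eq:rip}, the heavy and light parts of $C_X$ have operator norms at most $C \lambda / n$ and $C \lambda / r$, respectively.
The squared Hilbert--Schmidt norm of each part is at most its operator norm times its trace.
Hence
\[
  \norm{C_X}_\op \le C \lambda / n, \qquad \norm{C_X}_\HS^2 \le C \lambda / r .
\]

If a statistic is at most $a$ in absolute value with probability above $0.05$, then the absolute value of its mean is at most $a$ plus $\sqrt{20}$ standard deviations.
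Apply this to the averages in \eqref{eq:tests}, separately for each $x$, to get
\[
  \max_x \abs{\inner{\varphi(x)}{\mu_X}} \le \frac{C \lambda}{n},
  \qquad
  \norm{\mu_X}^2 \le \frac{C \sqrt\lambda}{n \sqrt r} + \frac{C \sqrt\lambda}{n} \norm{\mu_X}.
\]
Since $\norm{\mu_Y} \le 3 / n$, it follows that
$\max_x \abs{\inner{\varphi(x)}{\Delta}} \le C \lambda / n$ and $\norm\Delta^2 \le C \lambda / (n \sqrt r)$.

Use the bound on $\norm\Delta$ for the light part of $Q_X$, and the pointwise bound for the heavy part and for $Q_Y$.
This gives
\[
  \inner{\Delta}{(\Sigma_X + \Sigma_Y) \Delta}
  \le \frac{C \lambda}{r} \cdot \frac{\lambda}{n \sqrt r}
    + C \Big( \frac{r}{n^2} + \frac1n \Big) \frac{\lambda^2}{n^2}
  \le C \lambda^2 n^{-14/5}.
\]
Also $\norm{\Sigma_X + \Sigma_Y}_\HS^2 \le C \lambda / r$.
For $m \ge n^{8/5}$, \eqref{eq:vm} now shows that
\[
  0 \le V_m \le C \lambda^2 n^{-14/5} / m
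\]
for every pair passing $E$, and (A) completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhattacharyya(1946)]{bhatt}
A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1946.

\bibitem[Bickel and Ritov(1988)]{br}
P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 1988.

\bibitem[Birg\'e and Massart(1995)]{bm}
L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 1995.

\bibitem[Bounliphone et~al.(2016)]{bounliphone}
W.~Bounliphone, E.~Belilovsky, M.~B. Blaschko, I.~Antonoglou, and A.~Gretton. A test of relative similarity for model selection in generative models. \emph{ICLR}, 2016.

\bibitem[Brown and Low(1996)]{bl}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24, 1996.

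\bibitem[Butucea and Ingster(2013)]{bi}
C.~Butucea and Yu.~I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19, 2013.

\bibitem[Cai et~al.(2013)]{clx}
T.~T. Cai, M.~G. Low, and Y.~Xia. Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41, 2013.

\bibitem[Cribeiro-Ramallo et~al.(2026)]{cks}
J.~Cribeiro-Ramallo, F.~Kalinke, and Z.~Szab\'o. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

\bibitem[Gerber et~al.(2023)]{gerber}
P.~R. Gerber, T.~Jiang, Y.~Polyanskiy, and R.~Sun. Kernel-based tests for likelihood-free hypothesis testing. arXiv:2308.09043, 2023.

\bibitem[Goldreich and Ron(2000)]{gr}
O.~Goldreich and D.~Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

\bibitem[Gretton et~al.(2012)]{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{JMLR} 13, 2012.

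\bibitem[Halmos(1946)]{halmos}
P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 1946.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 1948.

\bibitem[Ingster and Suslina(2003)]{ingster}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Kerkyacharian and Picard(1996)]{kp}
G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics} 24, 1996.

\bibitem[Liu et~al.(2020)]{liu}
F.~Liu, W.~Xu, J.~Lu, G.~Zhang, A.~Gretton, and D.~J. Sutherland. Learning deep kernels for non-parametric two-sample tests. \emph{ICML}, 2020.

\bibitem[Serfling(1980)]{serfling}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

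\bibitem[Sutherland and Deka(2019)]{sd}
D.~J. Sutherland and N.~Deka. Unbiased estimators for the variance of MMD estimators. arXiv:1906.02104, 2019; revised 2022.

\bibitem[Tolstikhin et~al.(2016)]{tss}
I.~Tolstikhin, B.~K. Sriperumbudur, and B.~Sch\"olkopf. Minimax estimation of maximum mean discrepancy with radial kernels. \emph{NeurIPS}, 2016.

\bibitem[Tomioka and Suzuki(2014)]{ts}
R.~Tomioka and T.~Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

\bibitem[Valiant and Valiant(2017)]{vv}
G.~Valiant and P.~Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing} 46, 2017.

\bibitem[Wei et~al.(2026)]{wei}
A.~Wei, M.~Jalali, and D.~J. Sutherland. Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. \emph{TMLR}, 2026. arXiv:2512.13997.

\end{thebibliography}

\end{document}
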